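# The exact cost of beating Thresholding under dictionary mismatch

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines how well a sparse signal can be recovered with a perturbed Gaussian dictionary by any algorithm that is allowed a given number of products with that dictionary. We find the sharp recovery threshold for every budget, from boundedly many products to the $d$ products that reveal the whole dictionary. The result covers every fixed level of mismatch, every bounded limiting coefficient profile and every sublinear sparsity level. For constant coefficients there are three phases: Thresholding succeeds, an explicit fraction of the $d$ products is necessary and sufficient, or recovery is impossible.**

***Index Terms*—sparse approximation; Thresholding; Orthogonal Matching Pursuit; perturbed dictionary; query complexity; computational-statistical gap**

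## I. Introduction

Alternating algorithms for dictionary learning, such as MOD [1], K-SVD [2] or ITKrM [3], solve a sparse approximation problem for each training signal in each iteration. They are handed
$$y=\Phi x+\eta\in\mathbb R^d,$$
where the dictionary $\Phi$ has $K$ atoms and $x$ has $S$ non-zero entries. They must estimate $x$ using their current guess $\Psi$ in place of $\Phi$. The expensive operation is the product $\Psi^\top r$, which we call a *pass*. Thresholding makes one pass and keeps the largest entries of $\Psi^\top y$. Orthogonal Matching Pursuit (OMP) [4] makes one pass per selected atom.

Recovery conditions for $\Psi=\Phi$ are given in [5], [6], [7]. Pali, Ruetz and Schnass [8] extended them to $\Psi\neq\Phi$ and observed that the lead of OMP shrinks as the mismatch grows. Their conditions are sufficient ones for two particular algorithms. They leave open what additional passes can buy if they are used in the best possible way.

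For Gaussian dictionaries, parts of the answer are known at the two extremes. Thresholding and its iterated form are analysed in [9], [10]. When the number of passes is constant and the sparsity is linear, approximate message passing is optimal among first order methods with Lipschitz nonlinearities [11], [12].

At the other extreme, exhaustive search can do strictly better [13]. Reeves, Xu and Zadik [14] proved an all-or-nothing transition for constant coefficients, $S\le K^{1/2-\delta}$ and large signal to noise ratio. They left larger $S$ and low signal to noise ratios open. Discrete coefficients at nearly linear sparsity are treated in [15].

The region between the extremes is believed to be computationally hard, with evidence from overlap gaps and low degree polynomials [16], [17]. Lower bounds for arbitrary algorithms based on matrix-vector products are known for eigenvectors and linear systems [18], [19], [20].

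**Contribution:** We determine the entire trade-off between passes, sparsity and accuracy. For constant coefficients it reads as follows. Let $R=2S\log(K/S)/d$, and let $\beta$ be the share of the signal energy that $\Psi$ can explain. If $R<\beta$, one pass suffices. If $\beta<R<\log\frac1{1-\beta}$, the number of passes needed is
$$\left(\frac{R-\beta}{\log\frac1{1-\beta}-\beta}+o(1)\right)d. \tag{1}$$
Any larger multiple of $d$ recovers almost everything, and any smaller multiple almost nothing. The lower bound allows adaptivity and unlimited computation, and uses no hardness assumption. As far as we know, this is the first exact query complexity inside the gap for sparse regression. The special case of $d$ passes settles the two recovery questions of [14] for every fixed signal to noise ratio.

## II. Notation and setting

We write $\|\cdot\|$ for the Euclidean norm and $v_A$ for the vector $v$ with its entries outside $A$ set to zero. The columns of a matrix $G$ indexed by $A$ form $G_A$. Constants $C$ depend only on the fixed parameters of the model and may change from line to line.

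**Definition 1** (Signal model)**.** *Let $\Phi$ and $V$ be independent $d\times K$ matrices with independent $\mathcal N(0,1/d)$ entries, and set*
$$\Psi=(1-\varepsilon^2/2)\,\Phi+(\varepsilon^2-\varepsilon^4/4)^{1/2}\,V,\qquad 0\le\varepsilon<\sqrt2 .$$
*Let $c_1\ge\dots\ge c_S>0$ with $\|c\|=1$. The vector $x$ carries these coefficients, with independent random signs, at distinct uniformly random positions. Its support is $I$. The signal is $y=\Phi x+\eta$ with $\eta\sim\mathcal N(0,\rho^2\mathbb I/d)$, where $x$, $\eta$ and the dictionaries are independent. We assume that*
$$\beta:=\frac{(1-\varepsilon^2/2)^2}{1+\rho^2}<1 .$$

This is the Gaussian counterpart of the random perturbation in [8]. Atoms have norm close to $1$, and corresponding atoms have distance close to $\varepsilon$. Our proofs do not use the random signs, so they also cover positive coefficients.

**Definition 2** (Load and profile)**.** *We fix $\varepsilon$ and $\rho$ and let $d$, $S$ and $K/S$ tend to infinity, such that*
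$$2S\log(K/S)/d\to R\in(0,\infty).$$
*We call $R$ the load. Let $h_d:[0,1]\to[0,1]$ be the piecewise linear function with $h_d(c_1^2+\dots+c_i^2)=i/S$ for $0\le i\le S$. We assume that $Sc_1^2$ is bounded and that $h_d$ converges uniformly to a function $h$, the profile.*

Thus $h(q)$ is the fraction of the atoms needed to collect the energy $q$. It is continuous, convex and strictly increasing. We often use that $S\log\log(K/S)=o(d)$ and that, uniformly in $k\le S$,
$$\binom Kk\le e^S(K/S)^k=\exp\Big(\frac{Rk}{2S}\,d+o(d)\Big). \tag{2}$$

**Definition 3** (Algorithms)**.** *An algorithm with $T$ passes knows $y$ and all parameters of the model. It accesses $\Psi$ through at most $T$ products $\Psi^\top u$ and at most $N=S(K/S)^{o(1)}$ products $\Psi z$. Its queries and its output $\hat x$ are arbitrary measurable functions of $y$, the earlier answers and its own randomness.*

Fetching an atom is a product with $\Psi$. So OMP, including its projections, is an algorithm with $S=o(d)$ passes. With $d$ passes one can read all of $\Psi$. Since $d=S(K/S)^{o(1)}$, our theorem also holds if both kinds of products are charged equally.

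It is convenient to normalise the model. The matrix $\Phi-(1-\varepsilon^2/2)\Psi$ is independent of $\Psi$. Setting $G=\sqrt d\,\Psi$ and $w=\sqrt\beta\,x$, and multiplying $y$ by $\sqrt{d/(1+\rho^2)}$, we therefore get
$$y=Gw+\sqrt{1-\|w\|^2}\;g, \tag{3}$$
where $G$ and $g$ are standard Gaussian and $G,g,w$ are independent.

Removing a known part $J\subseteq I$ of the signal preserves this form. Indeed,
$$y^J:=\frac{y-Gw_J}{\sqrt{1-\|w_J\|^2}},\qquad w^J:=\frac{w_{I\setminus J}}{\sqrt{1-\|w_J\|^2}}$$
again satisfy (3), with $\|w^J\|^2\le\beta$. For $A\subseteq I\setminus J$ we have
$$\|w^J_A\|^2=\frac{\beta\|x_A\|^2}{1-\beta\|x_J\|^2}. \tag{4}$$

Finally, we recall from [21] that for an $m\times k$ standard Gaussian matrix $X$, except with probability $2e^{-t^2/2}$,
$$\big|\,\|Xv\|-\sqrt m\,\big|\le\sqrt k+t\quad\text{for all unit vectors }v. \tag{5}$$

## III. Main results

For a budget $\theta\in[0,1]$ and a target energy $Q\in(0,1]$ define
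$$F_\theta(a):=\theta\log\frac1{1-a}+(1-\theta)\,a$$
and
$$R^*(\theta,Q):=\inf_{0\le q<Q}\ \sup_{q<u\le1}\ \frac{F_\theta\!\left(\frac{\beta(u-q)}{1-\beta q}\right)}{h(u)-h(q)}. \tag{6}$$

**Theorem 1.** *Assume the setting of Definitions 1–3.*

**Recovery:** *If $R<R^*(\theta,Q)$, then for every $\kappa>0$ there is an algorithm with $\theta d+O(1)$ passes and $O(1)$ products with $\Psi$ such that*
$$\mathbb P\big(\|\hat x-x\|^2\le1-Q+\kappa\big)\to1 .$$

**Impossibility:** *If $R>R^*(\theta,Q)$, then there is $\kappa>0$ such that every algorithm with $\theta d+o(d)$ passes satisfies*
$$\mathbb P\big(\|\hat x-x\|^2\le1-Q+\kappa\big)\to0 .$$

To read (6), suppose the largest coefficients, with energy $q$, have been found. Locating the next block, up to energy $u$, requires $R(h(u)-h(q))\,d/2$ nats. If this block carries a share $a$ of the residual energy, each row of $\Psi$ that has been read supplies $\frac12\log\frac1{1-a}$ nats. Each unread row supplies $a/2$ nats, through a single pass on the residual. Recovery continues as long as some block can be paid for, and no adaptive strategy does better.

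### A. Proof of recovery

Fix $R<R'<R^*(\theta,Q)$ and, without loss of generality, $\kappa<Q$. The algorithm first reads rows $1,\dots,p$ of $G$, where $p=\lfloor\theta d\rfloor$. For $r\in\mathbb R^d$ and $v$ in
$$\mathcal V:=\{v:\|v\|_0\le S,\ \|v\|^2\le\beta\}$$
define
$$\begin{aligned}\Gamma(v,r):={}&\frac1d\sum_{i\le p}\Big(r_i^2-\frac{(r_i-(Gv)_i)^2}{1-\|v\|^2}-\log(1-\|v\|^2)\Big)\\&+\frac1d\sum_{i>p}\big(2r_i(Gv)_i-r_i^2\|v\|^2\big).\end{aligned}$$
The function $\Gamma(\cdot,r)$ is known after the single additional pass $G^\top r$.

Starting from $\hat w=0$, the algorithm repeats the following round a bounded number of times and returns $\hat x=\hat w/\sqrt\beta$.

1. Write $y-G\hat w=\sigma r$ with $\sigma\ge0$ and $\|r\|^2=d$.
2. Find a maximiser $v\in\mathcal V$ of $\Gamma(v,r)-R'\|v\|_0/S$.
3. Update $\hat w\leftarrow\hat w+\sigma v$.

We need three estimates, which hold with probability tending to one.

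*Continuity.* By (5) and a union bound over $e^{O(d)}$ supports, $\|Gv\|\le C\sqrt d\,\|v\|$ for all $2S$-sparse $v$. Hence for $v,v'\in\mathcal V$ and $\|r\|,\|r'\|\le2\sqrt d$,
$$|\Gamma(v,r)-\Gamma(v',r')|\le C\big(\|v-v'\|+\|r-r'\|/\sqrt d\big). \tag{7}$$

*Few wrong atoms.* Fix any sequence $k_d=o(S)$. There are $e^{o(d)}$ sets $L$ of size at most $k_d$. Apply (5) to the first $p$ rows and to the remaining rows of $(G_{I\cup L},g)$. It shows that their Gram matrices, divided by $d$, are $\theta\mathbb I+o(1)$ and $(1-\theta)\mathbb I+o(1)$ in operator norm, uniformly in $L$.

Let $J\subseteq I$, and let $v\in\mathcal V$ have at most $k_d$ entries outside $I$. Put
$$A=\operatorname{supp}v\cap(I\setminus J),\quad a=\|w^J_A\|^2,\quad D=\|v-w^J_A\|^2,\quad t=1-\|v\|^2 .$$
Since $2\langle v,w^J\rangle-\|v\|^2=a-D$, we get, uniformly in $J$ and $v$,
$$\begin{aligned}\Gamma(v,y^J)&=\theta\Big(1-\frac{1-a+D}t-\log t\Big)+(1-\theta)(a-D)+o(1)\\&\le F_\theta(a)-D+o(1).\end{aligned} \tag{8}$$
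The inequality uses $t\le1$ and $\log z\le z-1$ with $z=(1-a)/t$. It is an equality for $v=w^J_A$.

*Many wrong atoms.* Integrating over the columns outside $I$ gives, for fixed $v$ and $J$,
$$\mathbb E\big[e^{d\,\Gamma(v,y^J)/2}\,\big|\,w,G_I,g\big]=e^{d\,\Gamma(v_I,y^J)/2}.$$
On each support take a net of mesh $1/\log(K/S)$. By (2), there are at most $\exp(Rkd/(2S)+o(d))$ ways to choose $J$, a support with $k$ indices outside $I$, and a point of its net. Markov's inequality, a union bound and (7) give
$$\Gamma(v,y^J)\le\Gamma(v_I,y^J)+Rk/S+o(1), \tag{9}$$
uniformly over $J\subseteq I$ and $v\in\mathcal V$, where $k=|\operatorname{supp}v\setminus I|$.

*One round.* Suppose that a round starts with $\|\hat w-w_J\|\to0$ in probability, for some random $J\subseteq I$. This holds initially with $J=\emptyset$. As $\hat w$ is $O(S)$-sparse, we have $\sigma^2=1-\|w_J\|^2+o(1)$ and $\|r-y^J\|=o(\sqrt d)$. By (7), we may replace $r$ by $y^J$ in the objective at the cost of $o(1)$.

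For $A'\subseteq I\setminus J$ set
$$\Delta(A'):=F_\theta(\|w^J_{A'}\|^2)-R'|A'|/S .$$
By (8), the objective at $w^J_{A'}$ equals $\Delta(A')+o(1)$. Let $v$ be the maximiser, with $A$, $k$ and $D$ as above. By (9), and (8) applied to $v_I$, its value is at most
$$\Delta(A)-(R'-R)k/S+o(1).$$
Therefore $k=o(S)$ and $\Delta(A)\ge\max_{A'}\Delta(A')-o(1)$. Now (8) applies to $v$ itself, and comparison with $w^J_A$ gives $D=o(1)$. So the round ends with $\|\hat w-w_{J\cup A}\|\to0$ in probability.

*Progress.* Suppose that $q:=\|x_J\|^2\le Q-\kappa/2$, and let $u\in[q,1]$. Represent the coefficients by consecutive subintervals of $[0,1]$ of lengths $c_i^2$. We can choose $A'\subseteq I\setminus J$ whose intervals lie in $[0,u]$ and have total length between $u-q-2c_1^2$ and $u-q$. The integral of $h_d'$ over these intervals is $|A'|/S$. Since $h_d'$ is non-decreasing, $|A'|/S\le h_d(u)-h_d(q)$. With (4) we obtain
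$$\max_{A'}\Delta(A')\ge\max_{u\in[q,1]}\Big[F_\theta\Big(\frac{\beta(u-q)}{1-\beta q}\Big)-R'\big(h(u)-h(q)\big)\Big]-o(1).$$
The maximum on the right is continuous in $q$, and it is positive on $[0,Q)$ because $R'<R^*(\theta,Q)$. So it is at least some $a_0>0$ on $[0,Q-\kappa/2]$.

On the other hand, $\Delta(A)\le\|x_A\|^2/(1-\beta)^2$. Each round thus adds energy at least $a_0(1-\beta)^2-o(1)$ until $\|x_J\|^2>Q-\kappa/2$. This takes boundedly many rounds, and the final error is $1-\|x_J\|^2+o(1)$. ∎

### B. Reduction of impossibility to a barrier at zero

**Proposition 2.** *Consider the model (3) with a random vector $w$ whose support has a fixed size at most $S$ and is uniformly distributed. Assume $\|w\|^2\le\beta$ and $\|w\|_\infty^2\le B/S$ for a constant $B$. Suppose that for some $R'<R$, uniformly over all realisations and all $A\subseteq\operatorname{supp}w$,*
$$F_\theta(\|w_A\|^2)\le R'|A|/S+o(1). \tag{10}$$
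*Then every unit vector $v$ computed with $\theta d+o(d)$ passes satisfies $\langle w,v\rangle\to0$ in probability.*

This implies the second half of Theorem 1. If $R>R^*(\theta,Q)$, there are $q<Q$ and $R'<R$ for which the supremum in (6) is at most $R'$. Let $J$ contain the positions of the $\lfloor Sh_d(q)\rfloor$ largest coefficients, so that $q_d:=\|x_J\|^2\to q$. Give $J$, $w_J$ and $G_J$ to the algorithm for free.

What remains is the model (3) for $y^J$ and $w^J$ with $K-|J|$ columns. It has the same load and is independent of $G_J$. Every $A\subseteq I\setminus J$ satisfies
$$|A|/S\ge h_d(q_d+\|x_A\|^2)-h_d(q_d),$$
so (4) and the choice of $q$ give (10) for $w^J$. Applying Proposition 2 to the direction of $\hat x_{J^c}$ yields
$$\|\hat x-x\|^2\ge\|x_{J^c}\|^2-o(1)=1-q-o(1)$$
in probability. We can therefore take $\kappa=(Q-q)/2$.

To prove Proposition 2, we stop the algorithm when its queries first capture a small energy $\delta$ of $w$. Until then, its answers can be imitated from non-adaptive data and $o(d)$ bits of advice, with an error of order $\delta^2d$ in relative entropy. From such data, reaching the energy $\delta$ has probability $e^{-\Omega(\delta d)}$. For small $\delta$ the linear term dominates the quadratic one.

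### C. A non-adaptive experiment

Set $\Sigma:=\mathbb I-ww^\top$. The next proof splits the posterior by its overlap with the true support, a standard device in [13], [14], [22].

**Lemma 3.** *Under the assumptions of Proposition 2 there are $\kappa_0,\delta_0>0$ such that the following holds for each fixed $\delta\in(0,\delta_0]$. Let $p\le\theta d+o(d)$ and $\lambda=(1+17\delta)d$. Given $w$, let*
$$b_0\sim\mathcal N(\sqrt\lambda\,w,\Sigma),\qquad b_1,\dots,b_p\sim\mathcal N(0,\Sigma)$$
*be independent. Then, uniformly over all unit vectors $v$ computed from these data,*
$$\mathbb P\big(\langle w,v\rangle^2\ge\delta/2\big)\le e^{-\kappa_0\delta d+o(d)}.$$

*Proof.* We may fix any randomness used to compute $v$. Let $\Lambda=\{k:v_k^2\ge\delta/(8S)\}$, so that $|\Lambda|\le8S/\delta$. The indices outside $\Lambda$ contribute at most $\sqrt{\delta/8}$ to $|\langle w,v\rangle|$. The event in question thus forces $\|w_\Lambda\|^2\ge\delta/8$, and hence
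$$|\Lambda\cap\operatorname{supp}w|\ge j:=\delta S/(8B).$$
Let $w'$ be a second draw from the posterior, independent of $w$ given the data. The set $\Lambda\cap\operatorname{supp}w$ takes at most $2^{|\Lambda|}$ values given the data. By the Cauchy–Schwarz and Jensen inequalities,
$$\mathbb P\big(\langle w,v\rangle^2\ge\delta/2\big)^2\le2^{8S/\delta}\;\mathbb P\big(|\operatorname{supp}w\cap\operatorname{supp}w'|\ge j\big). \tag{11}$$

Let $L(w)$ be the density of the data with parameter $w$, relative to the standard Gaussian law $\mathbb P_0$. It depends only on the coordinates in $\operatorname{supp}w$, and its marginal on the coordinates in a set $A$ is $L(w_A)$. With $\pi$ the prior, define
$$Z=\int L(w')\,d\pi(w'),\qquad Z_A=\int_{\operatorname{supp}w'\cap\operatorname{supp}w=A}L(w')\,d\pi(w').$$
The last probability in (11) equals $\mathbb E\sum_{|A|\ge j}Z_A/Z$.

If $\operatorname{supp}w'\cap\operatorname{supp}w=A$, the coordinates in $\operatorname{supp}w'$ have density $L(w_A)$. Hence $\mathbb E[L(w')/L(w_A)\mid w]=1$ for each such fixed $w'$, and
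$$\mathbb E\big[Z_A/L(w_A)\,\big|\,w\big]\le(S/K)^{|A|}=\exp\Big(-\frac{R|A|}{2S}d+o(d)\Big). \tag{12}$$

For $s\in(0,1]$ and $a=\|w_A\|^2$, a one-dimensional Gaussian integral gives
$$\mathbb E[L(w_A)^s\mid w]=\mathbb E_0L(w_A)^{1+s}=\big((1-a)^s(1+sa)\big)^{-\frac{p+1}2}\exp\Big(\frac{s(1+s)\lambda a}{2(1+sa)}\Big).$$
Using $\log(1+sa)\ge sa-s^2a$, we obtain
$$\frac2{sd}\log\mathbb E[L(w_A)^s\mid w]\le F_\theta(a)+(2s+34\delta)a+o(1).$$
Choose $s$ and $\delta_0$ with $(2s+34\delta_0)B\le(R-R')/2$. Since $a\le B|A|/S$, condition (10) yields
$$\mathbb E[L(w_A)^s\mid w]\le\exp\Big(s\,\frac{(R+R')|A|}{4S}d+o(d)\Big). \tag{13}$$

Set $\xi=(R-R')\delta/(128B)$, so that $(R-R')j/(4S)=4\xi$. Apply Markov's inequality to (12) and (13), allowing a factor $e^{\xi d}$ in each of $Z_A/L(w_A)$ and $L(w_A)$. A union bound over at most $2^S$ sets shows that
$$\sum_{|A|\ge j}Z_A\le e^{-2\xi d+o(d)}$$
except with probability $e^{-s\xi d+o(d)}$.

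As $Z$ is the density of the data, $\mathbb P(Z\le e^{-\xi d})\le e^{-\xi d}$. The ratio $\sum_{|A|\ge j}Z_A/Z$ never exceeds one, so its mean is at most $e^{-s\xi d+o(d)}$. By (11), the lemma holds with $\kappa_0=s(R-R')/(256B)$. ∎

### D. Proof of Proposition 2

Fix $0<\delta\le\min\{\delta_0,1/4,1/(2\kappa_0)\}$. The constants $C$ below do not depend on $\delta$.

**Step 1: The law of the answers.** We use Gaussian conditioning as in [23], and we follow [18] in tracking the projection of the signal onto the span of the queries.

In (3), the vector $y$ is standard Gaussian and independent of $w$. Given both, the rows of $G$ are independent with laws $\mathcal N(y_iw,\Sigma)$. Choose an orthonormal basis of $\mathbb R^d$ that starts with $y/\|y\|$. In this basis the first row of $G$ is $b\sim\mathcal N(\|y\|w,\Sigma)$. The other rows form a matrix $W$ with independent $\mathcal N(0,\Sigma)$ rows.

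We give $b$ to the algorithm, and condition on $y$ and on the algorithm's randomness. We may assume $\|y\|^2\le(1+\delta)d$, which holds with probability tending to one. All bounds below are uniform in the conditioning.

At step $t$ the algorithm asks either for $Wz_t$ or for $W^\top u_t$, and we set the unused one of $z_t,u_t$ to zero. By Gram–Schmidt we may take the non-zero queries of each kind to be orthonormal. We append the output $v$ as a last query of the first kind. There are $T\le\min\{d,\theta d+o(d)\}$ passes, and we may assume $N\ge S$.

Let $P_t$ and $\Pi_t$ be the projections onto the orthogonal complements of $u_1,\dots,u_t$ and of $z_1,\dots,z_t$, respectively. The new part of the answer at step $t$ is
$$f_t=P_{t-1}Wz_t\qquad\text{or}\qquad g_t=\Pi_{t-1}W^\top u_t .$$
Define
$$\zeta_t=\langle z_t,w\rangle,\qquad\omega_t=1-\sum_{i\le t}\zeta_i^2,\qquad m_t=\sum_{i\le t}\zeta_if_i .$$
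Since $\langle w,v\rangle^2\le\sum_t\zeta_t^2$, it suffices to prove
$$\limsup_{d\to\infty}\ \mathbb P\Big(\sum_t\zeta_t^2\ge\delta\Big)\le C\delta. \tag{14}$$
Indeed, the left side is non-increasing in $\delta$, so letting $\delta\downarrow0$ shows that it vanishes.

If $W$ were standard Gaussian, induction on $t$ would show that the unexplored block $X=P_tW\Pi_t$ is standard Gaussian on its subspace, given the first $t$ answers. Relative to that law, the true density of $W$ given $w$ is proportional to
$$\exp\Big(-\frac{\|Ww\|^2}{2(1-\|w\|^2)}\Big).$$
Here $(\mathbb I-P_t)Ww$ is determined by $w$ and the answers, and $P_tWw=P_tm_t+Xw$.

Completing the square shows that $X$ has conditional mean $-P_tm_t(\Pi_tw)^\top/\omega_t$. In an orthonormal basis of the range of $P_t$, its rows are independent with covariance $\Pi_t-\Pi_tww^\top\Pi_t/\omega_t$. So, given $w$ and the past, and with $P,\Pi,m,\omega$ taken at time $t-1$,
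$$\begin{aligned}f_t&\sim\mathcal N\big(-\zeta_tPm/\omega,\ (1-\zeta_t^2/\omega)P\big),\\g_t&\sim\mathcal N\big(-\langle u_t,m\rangle\Pi w/\omega,\ \Pi-\Pi ww^\top\Pi/\omega\big).\end{aligned} \tag{15}$$

**Step 2: A short description of the $\zeta_t$.** There may be more than $d$ of these numbers, so we cannot afford to round them one by one. Instead we combine leverage scores with sampling in the spirit of Maurey's empirical method [24].

Let $\tau=1/\log(K/S)$. Round the entries of $w$ towards zero to multiples of $\tau/\sqrt S$. The result $\tilde w$ satisfies $\|w-\tilde w\|\le\tau$, and each of its entries takes at most $C/\tau$ values.

Let $\Omega$ contain each index independently with probability $\tau$, independently of everything else. Call $k$ *heavy at time $t$* if $\sum_{i\le t}z_i(k)^2>\tau^2$, and *light* otherwise. At most $N/\tau^2$ indices ever become heavy. Set
$$\hat\zeta_t=\sum_{k\text{ heavy at }t}z_t(k)\tilde w_k+\frac1\tau\sum_{k\in\Omega\text{ light at }t}z_t(k)\tilde w_k .$$
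With respect to $\Omega$, this is an unbiased estimate of $\langle z_t,\tilde w\rangle$. Therefore
$$\mathbb E\sum_t(\hat\zeta_t-\zeta_t)^2\le\|w-\tilde w\|^2+\frac1\tau\sum_k\tilde w_k^2\sum_{t:\,k\text{ light}}z_t(k)^2\le\tau^2+\tau\to0. \tag{16}$$

Let $t_*$ be the first $t$ for which
$$\sum_{i\le t}\zeta_i^2\ge\delta\qquad\text{or}\qquad\sum_{i\le t}(\hat\zeta_i-\zeta_i)^2>\delta^2,$$
with $t_*=\infty$ if there is none. We stop once query $t_*$ has been chosen, before it is answered. Define the event
$$\mathcal E=\Big\{t_*<\infty,\quad\sum_{t\le t_*}(\hat\zeta_t-\zeta_t)^2\le\delta^2,\quad\|\tilde w_\Omega\|_0\le\sqrt\tau S\Big\}.$$
By (16) and Markov's inequality, the probability in (14) is at most $\mathbb P(\mathcal E)+o(1)$.

On $\mathcal E$, the vector $\hat v=\sum_{t\le t_*}\hat\zeta_tz_t$ satisfies $\|w-\hat v\|^2\le\|w\|^2-\delta+\delta^2$. Hence
$$\langle w,\hat v/\|\hat v\|\rangle^2\ge\delta/2. \tag{17}$$

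The *advice* of a run consists of three items:

- the time $t_*$;
- the vector $\tilde w_\Omega$;
- the values $\tilde w_k$ of the heavy indices, listed in the order in which they become heavy, with ties broken by index and the list padded with zeros.

For $t\le t_*$, the number $\hat\zeta_t$ is a function of the advice and $z_1,\dots,z_t$.

On $\mathcal E$, the first item has at most $N+T$ values, and the second has $e^{o(d)}$ values by (2). The third is a string of length $\lfloor N/\tau^2\rfloor$ with at most $S$ non-zero entries. It has at most $(CN/(\tau^3S))^S=e^{o(d)}$ values. In total there are $e^{o(d)}$ advice strings.

**Step 3: Simplified answers.** Put $\hat m_t=\sum_{i\le t}\hat\zeta_if_i$ and $\gamma_t=-\langle u_t,\hat m_{t-1}\rangle$. Let $\tilde{\mathbb P}$ be the law of the stopped run in which $(w,\Omega,b)$ is drawn as before, but (15) is replaced by
$$f_t\sim\mathcal N(0,P),\qquad g_t\sim\mathcal N(\gamma_t\Pi w,\ \Pi\Sigma\Pi). \tag{18}$$
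We claim that the relative entropy of the stopped runs satisfies
$$\mathrm{KL}(\mathbb P\,\|\,\tilde{\mathbb P})\le C\delta^2d. \tag{19}$$

In this step, sums and maxima run over the answered steps $t<t_*$. Thus $\sum\zeta_t^2\le\delta$, $\sum(\hat\zeta_t-\zeta_t)^2\le\delta^2$ and $\omega_t\ge1-\delta$. Let $m$ and $\hat m$ now denote the final values, and set $M=\max\|m_t\|$.

Under $\mathbb P$, split each $f_t$ into its conditional mean from (15) and a centred part. The centred parts contribute a martingale to $m_t$. By Doob's inequality, its squared maximum has mean at most $4\delta d$. The conditional means contribute at most $2\delta M\le M/2$. Hence $\mathbb EM^2\le16\delta d$.

Similarly, $m-\hat m$ is a martingale term with second moment at most $\delta^2d$, plus a term of norm at most $2M\sum|\zeta_t-\hat\zeta_t||\zeta_t|\le2\delta^{3/2}M$. Altogether,
$$\mathbb EM^2\le C\delta d,\qquad\mathbb E\|m-\hat m\|^2\le C\delta^2d. \tag{20}$$

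We now compare (15) with (18) step by step. For an answer $f_t$, the relative entropy is at most $C(\zeta_t^2M^2+d\zeta_t^4)$. These terms sum to at most $C(\delta M^2+\delta^2d)$.

For an answer $g_t$, both covariances are at least $1-\beta$ on the range of $\Pi$. They differ in one eigenvalue, by at most $C\delta$. So the relative entropy is at most
$$C\big(\delta^2+\delta^2\langle u_t,m_{t-1}\rangle^2+\langle u_t,m_{t-1}-\hat m_{t-1}\rangle^2\big).$$
All $f_i$ with $i>t$ are orthogonal to $u_t$, so here $m_{t-1}$ and $\hat m_{t-1}$ can be replaced by $m$ and $\hat m$. By Bessel's inequality and $T\le d$, these terms sum to at most
$$C\big(\delta^2d+\delta^2M^2+\|m-\hat m\|^2\big).$$
The chain rule and (20) now prove (19).

**Step 4: Removing adaptivity.** Under $\tilde{\mathbb P}$, the increments of $\hat m_t$ are conditionally centred Gaussian with covariance at most $\hat\zeta_t^2\mathbb I$. Also $\sum_{t<t_*}\hat\zeta_t^2\le4\delta$. Thus $\tilde{\mathbb E}e^{\langle z,\hat m\rangle}\le e^{2\delta\|z\|^2}$ for all $z$.

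Averaging over $z\sim\mathcal N(0,\mathbb I/(8\delta))$ gives $\tilde{\mathbb E}e^{\|\hat m\|^2/(16\delta)}\le2^{d/2}$. As in Step 3, Bessel's inequality gives $\sum\gamma_t^2\le\|\hat m\|^2$. So, except with probability $e^{-d/2}$,
$$\|y\|^2+\sum_{t<t_*}\gamma_t^2\le(1+17\delta)d=\lambda. \tag{21}$$

Take the data of Lemma 3 with $p=T+1$. From them we can serve $T+1$ adaptive requests for fresh samples from $\mathcal N(\gamma w,\Sigma)$, as long as the squares of the requested numbers $\gamma$ sum to at most $\lambda$.

To do so, keep a reserve $b_*\sim\mathcal N(\sqrt\ell\,w,\Sigma)$, initially $b_0$ with $\ell=\lambda$. On request $\gamma$, choose $\varphi\in[0,\pi]$ with $\sqrt\ell\cos\varphi=\gamma$ and take an unused $b_i$. Then
$$\text{return}\quad b_*\cos\varphi+b_i\sin\varphi\qquad\text{and keep}\quad b_*\sin\varphi-b_i\cos\varphi .$$
Given $w$ and the past, these two vectors are independent with covariance $\Sigma$. Their means are $\gamma w$ and $\sqrt{\ell-\gamma^2}\,w$.

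For each fixed advice string we now build an estimator from the data of Lemma 3. It obtains $b$ from the request $\|y\|$ and runs the algorithm, computing $\hat\zeta_t$ from the string. It draws $f_t$ itself. It obtains $g_t$ by applying $\Pi_{t-1}$ to the reply to the request $\gamma_t$. At time $t_*$ it returns $\hat v/\|\hat v\|$. If any of this is impossible, it returns a fixed unit vector.

Couple the run under $\tilde{\mathbb P}$ with each estimator by using the same $w$ and the same centred Gaussian variables. If $\mathcal E$ and (21) hold and the string is the advice of the run, then by induction on $t$ the estimator reproduces the run. It therefore achieves (17). Summing over the strings and applying Lemma 3,
$$\tilde{\mathbb P}(\mathcal E)\le e^{-d/2}+e^{o(d)}e^{-\kappa_0\delta d}\le e^{-\kappa_0\delta d+o(d)}.$$
Finally, the data processing inequality and (19) give
$$\mathbb P(\mathcal E)\le\frac{\mathrm{KL}(\mathbb P\,\|\,\tilde{\mathbb P})+\log2}{\log(1/\tilde{\mathbb P}(\mathcal E))}\le\frac{C\delta^2}{\kappa_0\delta}+o(1).$$
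This is (14). It completes the proof of Proposition 2 and of Theorem 1. ∎

## IV. Comparison of OMP, Thresholding and the optimum

Let $h'_-$ and $h'_+$ be the one-sided derivatives of $h$. One step of Thresholding recovers the energy $Q$, in the sense of Theorem 1, whenever
$$R<R_{\rm thr}(Q):=\beta/h'_-(Q).$$
This is a standard computation, compare [9], [10]. Choose $R'$ between the two sides and keep the entries of $b=G^\top y/\|y\|$ with $b_k^2>R'd/S$. The entries kept outside $I$ have expected energy $o(d)$, and so does the noise on $I$. The required coefficients satisfy $\beta Sc_i^2\ge R_{\rm thr}(Q)-o(1)$, so all but $o(S)$ of them are kept.

For $\theta=0$, convexity of $h$ reduces (6) to
$$R^*(0,Q)=\inf_{q<Q}\frac\beta{(1-\beta q)\,h'_+(q)}. \tag{22}$$
In this case each round in Section III-A simply thresholds $G^\top r$. So boundedly many rounds of Thresholding reach every load that OMP can reach with its $S$ passes.

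The numerator in (6) is at most $\beta(u-q)/(1-\beta)$. Letting $q\uparrow Q$, we obtain
$$R_{\rm thr}(Q)\le R^*(0,Q)\le R^*(\theta,Q)\le\frac{R_{\rm thr}(Q)}{1-\beta}. \tag{23}$$

**Constant coefficients.** Here $h(u)=u$. The supremum in (6) is attained at $u=1$, and its value increases with $q$. So for every $Q$,
$$R^*(\theta,Q)=\theta\log\frac1{1-\beta}+(1-\theta)\beta .$$
Solving for $\theta$ gives (1). Since the threshold does not depend on $Q$, the optimal squared error jumps from $1$ to $0$. In particular, as soon as $R>\beta$, OMP and all other algorithms with $o(d)$ passes do asymptotically no better than the estimate $\hat x=0$. For $\theta=1$ we obtain the all-or-nothing transition of [14] for all $S\to\infty$ with $S=o(K)$ and every fixed signal to noise ratio.

**Geometric coefficients.** Let $c_i\propto\alpha^i$ as in [8], with $\alpha^{2S}\to1-\chi$ for some $\chi\in(0,1)$. Then $h(u)=\log(1-\chi u)/\log(1-\chi)$, and
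$$R^*(\theta,1)=\begin{cases}\dfrac{R_{\rm thr}(1)}{1-\beta}&\text{if }\chi\ge\beta,\\[3mm]\max\Big\{\dfrac{R_{\rm thr}(1)}{1-\chi},\ F_\theta(\beta)\Big\}&\text{if }\chi<\beta.\end{cases}$$

In the first case, the infimum in (22) is approached as $q\uparrow1$ and meets the upper bound in (23).

In the second case, differentiate the numerator and the denominator of (6) in $u$. The quotient of the derivatives is a positive multiple of
$$(1-\chi u)\Big(\frac\theta{1-\beta u}+\frac{1-\theta}{1-\beta q}\Big),$$
which is convex in $u$. Hence the supremum is reached at $u\downarrow q$ or at $u=1$. Both values increase with $q$ because $\chi<\beta$, and $q=0$ gives the formula.

Thus strong decay removes the gap between iterated Thresholding and exhaustive search. The borderline $\chi=\beta$ is the power allocation of [10]. For weak decay there is a gap, and a positive fraction of the $d$ passes must be spent before the threshold moves at all.

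## V. Consequences for dictionary learning

By (23), no sparse approximation algorithm can exceed the load guaranteed for Thresholding by more than the factor $1/(1-\beta)$. The table evaluates our formulas for noiseless signals at the perturbation levels used in [8].

| $\varepsilon$ | $\beta$ | Largest gain, any profile | Largest gain, constant coefficients | Passes for a gain of 10%, constant coefficients |
|---|---|---|---|---|
| 1 | 0.250 | 1.33 | 1.15 | $0.66\,d$ |
| 0.5 | 0.766 | 4.27 | 1.89 | $0.11\,d$ |
| 0.2 | 0.960 | 25.3 | 3.36 | $0.04\,d$ |

Far from the generating dictionary, there is little to gain by any method. Close to it, decaying coefficients allow a large gain. However, whatever can be gained with $o(d)$ passes is already gained with boundedly many. Within our model, the shrinking lead of OMP observed in [8] is therefore a property of the problem itself. The errors of a learned dictionary need not be Gaussian, so this is a benchmark for the sparse approximation step and not a convergence result.

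## VI. Discussion

We have determined the best recovery that a given number of passes allows under dictionary mismatch. An optimal strategy reads a fixed set of rows and then makes only boundedly many adaptive passes. Formula (6) connects iterated Thresholding at $\theta=0$ with the information-theoretic limit at $\theta=1$.

The result counts products and not arithmetic operations. For $\theta>0$ our algorithm uses exhaustive search, and the lower bound does not restrict the running time of algorithms that inspect all entries of $\Psi$. We have also assumed a Gaussian dictionary and $K/S\to\infty$. The exact trade-off for structured dictionaries remains open. So does the case of linear sparsity, where products with $\Psi$ can no longer be treated as free.
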